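# How much smoothing does SGD noise provide? A sharp threshold for averaged SGD on Lipschitz objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise of stochastic gradient descent (SGD) is believed to smooth the objective, and parameter averaging to locate a solution of the smoothed problem. Kleinberg et al. (2018) and Nitanda et al. (2023) justified this picture under a Lipschitz gradient and a form of strong convexity after smoothing. We remove both conditions.

Let the objective be any nonnegative $G$-Lipschitz function, and let the stochastic gradient be an unbiased part of norm at most $\Gamma$ plus $N(0,\sigma^2I)$ noise. We show that the worst-case accuracy of constant-step averaged SGD, measured by Goldstein stationarity, is
$$\epsilon_*=G\min\{1,\Gamma^2/\sigma^2\}$$
up to universal constants, in every dimension $d\ge2$. Above this threshold, the average is a $(\delta,\epsilon)$-stationary point after $\tilde O(d\sigma^2\delta^{-1}\epsilon^{-3})$ steps. This rate was previously obtained with momentum and randomized queries. The output also remains stationary under every perturbation of the objective of height $\eta\sigma^2$, where $\eta$ is the step size. Below the threshold, SGD can climb forever, however small $\eta$ is, and every averaging scheme fails.

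With stronger noise and in high dimension, averaged SGD also finds second-order stationary points of a smooth function hidden under roughness of height $\tilde\Theta(\epsilon^{3/2}/d)$. This height is optimal for polynomial-time methods, and improves the tolerance $\epsilon^2/d^8$ known for Langevin dynamics.

## 1 INTRODUCTION

Averaging the iterates of SGD with a constant step size often gives a better model than any single iterate (Izmailov et al., 2018). One explanation is objective smoothing. Kleinberg et al. (2018) observed that SGD on $f$ resembles SGD on the convolution of $f$ with one step of gradient noise, in which narrow local minima may disappear. Nitanda et al. (2023) then proved that the average can approach the minimizer of this convolution more closely than the iterates do.

Two assumptions limit this theory. The first is that $\nabla f$ is Lipschitz and the step size is below the inverse of its Lipschitz constant. This excludes ReLU networks, and it forces a small step size on exactly the rough objectives that need smoothing. The second is one-point strong convexity of the smoothed objective, which Nitanda et al. single out as a limitation of their work.

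For general Lipschitz objectives there is a separate theory, based on Goldstein stationarity (Goldstein, 1977; Zhang et al., 2020). Its optimal algorithm also returns an average of iterates (Cutkosky et al., 2023). However, that algorithm uses clipped momentum and randomly displaced queries, so it does not tell us what gradient noise achieves by itself. Its guarantee also allows the output to be an arbitrarily shallow local minimum. We therefore ask:

> *On an arbitrary Lipschitz objective, when are gradient noise and averaging enough to solve a smoothed problem?*

### 1.1 Contributions

We answer this question for noise with an isotropic Gaussian component. The rest of the noise may be anisotropic and may depend discontinuously on the parameter.

- **Convergence above the threshold (Theorem 1).** For $\epsilon\gtrsim\epsilon_*$, averaged SGD matches the iteration bound of Cutkosky et al. (2023), up to additive logarithms. Its output is simultaneously stationary for all functions within $\eta\sigma^2$ of $f$.
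- **The benefit of averaging (Theorem 2 and Corollary 1).** If one of these functions is smooth and the noise is strong enough, the average is an approximate second-order stationary point of it. Its gradient can be $\sqrt d$ times smaller than at individual iterates. In high dimension, the tolerated roughness matches the lower bound of Jin et al. (2018).
- **Failure below the threshold (Theorem 3).** For $\epsilon\lesssim\epsilon_*$, the entire convex hull of the trajectory can avoid stationary points. With purely Gaussian noise and $\sigma\ge G$, the threshold is $G^3/\sigma^2$.

## 2 PRELIMINARY

The letters $c$ and $C$ denote positive universal constants that may change between occurrences. In particular, they never depend on $d$.

### 2.1 Stochastic gradient descent

From a fixed $w_0\in\mathbb R^d$, we run
$$w_{t+1}=w_t-\eta\big(g(w_t,z_{t+1})+\sigma\xi_{t+1}\big).\tag{1}$$
Here $g$ is measurable, the $z_t$ are i.i.d., and the $\xi_t$ are independent $N(0,I_d)$ vectors, independent of the $z_t$.

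**Assumption 1.**

- **(A1)** $f$ is nonnegative and $G$-Lipschitz, and $f(w_0)\le\Delta$.
- **(A2)** $\mathbb E\,g(w,z)=\nabla f(w)$ for almost every $w$, and $\|g(w,z)\|\le\Gamma$ for all $w,z$, where $\Gamma\ge G$.

For $t\ge1$ the iterate $w_t$ has a density, so $f$ is almost surely differentiable there.

**Example 1.** If $g=\nabla f$ and $\Gamma=G$, then (1) is the usual Gaussian model of SGD. If $g$ is a minibatch gradient of $\Gamma$-Lipschitz losses, then (1) is stochastic gradient Langevin dynamics (SGLD), which is also the update of differentially private SGD.

We split $\{1,\dots,T\}$, with $T=JK$, into consecutive windows $W_1,\dots,W_J$ of length $K$. Averaged SGD returns
$$\overline w=\frac1K\sum_{t\in W_j}w_t,\qquad j\text{ uniform on }\{1,\dots,J\}.$$

### 2.2 Stationarity after smoothing

A point $w$ is **$(\delta,\epsilon)$-stationary** for a locally Lipschitz $F$ if the convex hull of the Clarke subgradients of $F$ on the closed ball $B(w,\delta)$ contains a vector of norm at most $\epsilon$. Such points form a closed set. At any other point, separation gives a unit vector $\mathbf n$ with $\partial_{\mathbf n}F\le-\epsilon$ almost everywhere on the ball.

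We use two stronger notions.

- A point $w$ is **centered $(\delta,\epsilon)$-stationary** if there are $x_1,\dots,x_K\in B(0,\delta)$ with $\sum_kx_k=0$ and $\|\frac1K\sum_k\nabla f(w+x_k)\|\le\epsilon$. Thus the convolution of $f$ with a mean-zero kernel has a small gradient at $w$. This is the notion of Cutkosky et al. (2023).
- A point $w$ is **$\tau$-robustly $(\delta,\epsilon)$-stationary** if it is $(\delta,\epsilon)$-stationary for every locally Lipschitz $F$ with $\|F-f\|_\infty\le\tau$.

The second notion excludes all local minima created by bumps of height at most $\tau$ on a slope steeper than $\epsilon$, whatever their number and width.

## 3 CONVERGENCE ANALYSIS

Throughout, we write
$$\epsilon_*=G\min\{1,\Gamma^2/\sigma^2\},\qquad \tau=\eta\sigma^2,\qquad \bar d=d+\log(\sigma/\epsilon).$$

### 3.1 Analysis of averaged SGD

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Assume (A1) and (A2), and let $\delta>0$ and $C_0\epsilon_*\le\epsilon\le G$. Choose*
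$$K=\Big\lceil\frac{C_0\bar d\sigma^2}{\epsilon^2}\Big\rceil,\qquad \eta=\frac{\delta}{\epsilon K},\qquad J\ge C_0\Big(\frac{\Delta}{\delta\epsilon}+\log K\Big).\tag{2}$$
*Then, with probability at least $0.9$:*

*(a) $\overline w$ is centered $(\delta,\epsilon)$-stationary;*

*(b) $\overline w$ is $\tau$-robustly $(2\delta,\epsilon)$-stationary, where $\tau\asymp\delta\epsilon/\bar d$.*

*Proof sketch.* A one-step descent inequality is unavailable, because $\nabla f$ can change by order $G$ within one step for every $\eta$. We instead study the transition operator on $L^2(e^{-2f/\tau})$, where the Langevin diffusion is self-adjoint.

We show that exponential moments of sums along the SGD trajectory obey the same kind of bound as for the diffusion, with an extra growth rate of order $(\epsilon_*/\sigma)^2$ per step. A direct estimate would leave an additional error $G^2/\sigma$ in the threshold. That term cancels because $\nabla f$ is curl-free.

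Applied to sums of gradients, the bound gives (a). Applied to the time spent at non-robust points, it gives (b), since changing $f$ by $\tau$ changes the weight only by a constant factor. The full proof is in Appendix A. ∎

When $d\ge\log(\sigma/\epsilon)$ and $\Delta/(\delta\epsilon)\ge\log K$, the required number of steps is
$$T=O\Big(\frac{\Delta\,d\sigma^2}{\delta\epsilon^3}\Big).$$
The stochastic gradient has second moment of order $d\sigma^2$. This is therefore the bound of Cutkosky et al. (2023), which they showed to be optimal over oracles with a given second moment.

Part (b) applies in particular to every convolution of $f$ with a kernel of mean radius at most $\tau/G$. If $\sigma\ge G\sqrt d$, these include the one-step smoothed objective $\mathbb Ef(\cdot-\eta\sigma\xi)$ studied by Kleinberg et al. and Nitanda et al.

### 3.2 Smooth objectives hidden by roughness

Now suppose that $f$ is close to a smooth function $F$, such as a population risk. The algorithm has no access to $F$, and no convexity is assumed.

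**Assumption 2. (A3)** $\|F-f\|_\infty\le\tau$ for a twice differentiable $F$ with $\|\nabla^2F\|_{\rm op}\le L$ and $M$-Lipschitz Hessian.

**Theorem 2.** *There is a universal constant $C_2$ with the following property. In the setting of Theorem 1, assume also (A3) and*
$$\sigma\ge C_2\,\bar d^{1/4}\,\Gamma G^2/\epsilon^2,\qquad J\ge C_2(\Delta/\tau+d\log K).\tag{3}$$
*Then, with probability at least $0.9$,*
$$\|\nabla F(\overline w)\|\le C\big(\epsilon+\sqrt{L\tau}\big)+\tfrac12M\delta^2,\qquad \nabla^2F(\overline w)\succeq-\Big(\frac\epsilon\delta+2M\delta\Big)I.$$

If $\delta=\sqrt{\epsilon/M}$ and $d\ge L/\sqrt{M\epsilon}$, then $L\tau\le\epsilon^2$. This gives the following consequence.

**Corollary 1.** *Let $\epsilon\le G$ and $d\ge L/\sqrt{M\epsilon}$. With polynomially large $\sigma$ and $T$, averaged SGD returns, with probability at least $0.9$, a point satisfying $\|\nabla F\|\le C\epsilon$ and $\nabla^2F\succeq-3\sqrt{M\epsilon}\,I$, provided that*
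$$\|F-f\|_\infty\le c\,\frac{\epsilon^{3/2}}{\sqrt M\,\bar d}.$$

The analysis of SGLD by Zhang et al. (2017) tolerates roughness of order $\epsilon^2/d^8$, as computed by Jin et al. (2018). The latter authors reached $\epsilon^{3/2}/(\sqrt Md)$ by explicit Gaussian smoothing. They also proved that, for bounded $F$, polynomially many evaluations of $f$ cannot tolerate more, up to logarithmic factors.

Their lower bound covers our oracle. Averaging their $f$ over a ball of inverse-polynomial radius $r$ at most doubles its distance from $F$. For $s$ uniform on the sphere, $(d/r)f(w+rs)s$ is then a polynomially bounded unbiased gradient (Flaxman et al., 2005). Hence implicit smoothing tolerates as much roughness as any efficient method, up to logarithms.

### 3.3 The threshold is sharp

**Theorem 3.** *Let $d\ge2$, $\Gamma\ge G>0$ and $\sigma,\eta,\delta>0$. Suppose $\Delta\ge C\big(\eta(\sigma^2+G^2)+\delta\epsilon_*\big)$. There is an instance satisfying (A1) and (A2) on which, with probability at least $0.99$:*

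*(a) $f(w_t)\to\infty$;*

*(b) no point of the convex hull of $\{w_t:t\ge0\}$ is $(\delta,c\epsilon_*)$-stationary for $f$.*

*If $\Gamma=G$, the instance can be chosen with $g=\nabla f$.*

The instance is a gentle slope carrying ripples whose width is about one step. The ripples act as a ratchet and transport SGD uphill. For $\sigma\ge G$, the objective is smooth on the visited region and satisfies $\eta\|\nabla^2f\|_{\rm op}\le1/2$ there. The failure thus occurs within the usual stable range of step sizes. The proof is in Appendix B.

### 3.4 Example

**Example 2.** Theorem 2 fails without averaging. Take $g=\nabla f$, $w_0=0$, $\eta L\le1$, and
$$f(w)=F(w)=\frac{G^2}{L}\Big(\sqrt{1+L^2\|w\|^2/G^2}-1\Big).$$
For large $G$, this function satisfies (A3) with any prescribed $M$.

We have $\|w-\eta\nabla f(w)\|\ge(1-\eta L)\|w\|$, and $\|x+\eta\sigma\xi\|$ is stochastically increasing in $\|x\|$. By induction, $\|w_t\|$ stochastically dominates the norm of a centered Gaussian with coordinate variance $\eta^2\sigma^2\sum_{k<t}(1-\eta L)^{2k}$. For $t\ge1/(\eta L)$ this variance is at least $\tau/(3L)$. Each such iterate therefore satisfies
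$$\|\nabla F(w_t)\|\ge c\min\{G,\sqrt{dL\tau}\}$$
with probability at least $0.9$. When $L\tau=\epsilon^2$, $M\delta^2=\epsilon$ and $G\ge\sqrt d\,\epsilon$, the iterates have gradient $\Omega(\sqrt d\,\epsilon)$, while the average has gradient $O(\epsilon)$.

## CONCLUSION

The smoothing picture of averaged SGD holds for every Lipschitz objective down to accuracy $\epsilon_*$, and in general no further. The step size sets the height $\eta\sigma^2$ of the irregularities that SGD ignores. The ratio $\Gamma/\sigma$ sets the attainable relative accuracy.

Our upper bounds need an isotropic Gaussian component, although Theorem 3 shows that bounded unbiased noise alone would not suffice. The hard instance depends on $\eta$, so it does not rule out varying or random step sizes. We do not claim that condition (3) is sharp, or that the iteration count of Theorem 1 is minimax optimal within the narrower class of Gaussian oracles.

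# Appendix

## A Proofs

### A.1 Rescaled stochastic gradient descent

Put
$$Y_t=\frac{w_t}{\eta\sigma},\qquad U(y)=\frac{f(\eta\sigma y)}\tau,\qquad b=-\nabla U,\qquad a=\frac G\sigma,\qquad\beta=\frac\Gamma\sigma .$$
This rescaling divides heights by $\tau$, divides gradients by $\sigma$, and multiplies Hessians by $\eta$. After changing the sign of $\xi$, the recursion is
$$Y_{t+1}=Y_t+\hat b_{t+1}(Y_t)+\xi_{t+1},\qquad \mathbb E\hat b=b\ \text{ a.e.},\qquad |b|\le a,\qquad|\hat b|\le\beta .$$
From now on, $|\cdot|$ is the Euclidean norm of a vector or tensor. In Appendix A we assume $a\le\beta\le c_0$ for a small universal $c_0$.

Let $H=-\frac12\sum_i\partial_i^2$, $P_s=e^{-sH}$ and $P=P_1$. The transition operator is
$$Q\psi(y)=\mathbb E\,(P\psi)(y+\hat b(y)).$$
Let $\omega=e^{-2U}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\omega\,dy)$, and $\|\cdot\|_2$ for the unweighted norm. The unweighted Sobolev spaces are $\mathcal H^k$. Operators act componentwise on tensors.

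We assume that $U$ is bounded until Proposition 2, where this assumption is removed. No constant depends on the bound. Since $\nabla\omega=2b\omega$,
$$\langle Hv,u\rangle=\tfrac12\langle\nabla v,\nabla u\rangle+\langle\nabla v,bu\rangle\qquad(v\in\mathcal H^2,\ u\in\mathcal H^1).\tag{4}$$

### A.2 Operator estimates

Let $\Sigma=\{z\in\mathbb C:|\arg(z+1)|\le\pi/4\}$. Call $m$ a *symbol* if it is holomorphic near $\Sigma$ and $|m(z)|\le C/(1+|z|)$ on $\Sigma$. We use the symbols $e^{-z}$,
$$A(z)=\frac1z-\frac1{e^z-1},\qquad B(z)=\frac z{e^z-1},\qquad m_1(z)=\frac{ze^{-z/2}}{1-e^{-z}},\qquad m_2(z)=\frac1{e^{z/2}+1}.$$
Abbreviating $A(H)$ and $B(H)$ by $A$ and $B$, we have
$$B=1-HA,\qquad B(1-P)=HP.\tag{5}$$

**Lemma 1.** *For a symbol $m$ and $k\in\{0,1\}$,*
$$\big\|e^{-U}\nabla^km(H)e^U-\nabla^km(H)\big\|_{2\to2}\le Ca.$$
*In particular, $m(H)$ and $\nabla m(H)$ have norm at most $C$ on $L^2(\omega)$. On that space, $\|P_s\|\le1+Ca$ and $\|\nabla P_s\|\le Cs^{-1/2}$ for $0<s\le1$.*

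*Proof.* For $z\in\partial\Sigma$ and $x\ge0$, we have $|z|\ge c$ and $|x-z|\ge c(x+|z|)$. Equip $\mathcal H^1$ with the norm $(\|\nabla p\|_2^2+|z|\|p\|_2^2)^{1/2}$. By Plancherel, $(z-H)^{-1}$ maps the dual of $\mathcal H^1$ into $\mathcal H^1$ with norm at most $C$.

The operator $\tilde H=e^{-U}He^U$ has the sesquilinear form
$$\tfrac12\int(\nabla p+p\nabla U)\cdot(\nabla\bar q-\bar q\nabla U).$$
So $\tilde H-H$ maps $\mathcal H^1$ into its dual with norm at most $Ca$. The embedding of $L^2$ into this dual has norm at most $|z|^{-1/2}$. A Neumann series now gives
$$\|(z-\tilde H)^{-1}-(z-H)^{-1}\|_{L^2\to\mathcal H^1}\le Ca|z|^{-1/2}.$$
Multiply by $m(z)$ and integrate over $\partial\Sigma$. Cauchy's formula shows that $e^{-U}m(H)e^U-m(H)$ and its gradient have norm at most $Ca$ on $L^2$. Since $e^{-U}\nabla e^U=\nabla+\nabla U$, the first claim follows.

The remaining claims follow from Plancherel and from dilation by $\sqrt s$, which replaces $a$ by $a\sqrt s$. ∎

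**Lemma 2.** *Let $\psi\in L^2(\omega)$, $u=P\psi$, $N=\|\psi-u\|$ and $D=\|\nabla u\|$. Then*
$$\|\nabla^2u\|\le C(N+aD),\qquad\|Q\psi-u-b\cdot\nabla u\|\le C\beta^2(N+aD).$$
*In particular, $\|Q\|\le1+C\beta$.*

*Proof.* Let $v=P_{1/2}\psi$. Two integrations by parts give
$$\|\nabla^2v\|^2=4\|Hv\|^2-4\langle Hv,b\cdot\nabla v\rangle-2\langle(\nabla^2v)b,\nabla v\rangle.$$
Hence $\|\nabla^2v\|\le C(\|Hv\|+a\|\nabla v\|)$. Since $Hv=m_1(H)(\psi-u)$ and $v-u=m_2(H)(\psi-u)$, Lemma 1 yields $\|\nabla^2v\|\le C(N+aD)$.

Now $\nabla^2u=P_{1/2}\nabla^2v$, which gives the first bound. For $k\ge1$,
$$\|\nabla^{k+2}u\|=\|(\nabla P_{1/(2k)})^k\nabla^2v\|\le(C\sqrt k)^k\|\nabla^2v\|.$$
The function $u$ is entire, so its Taylor series gives, almost everywhere,
$$|Q\psi-u-b\cdot\nabla u|\le\sum_{k\ge2}\frac{\beta^k}{k!}|\nabla^ku|.$$
Taking norms and summing proves the second bound. The last claim follows because $N,D\le C\|\psi\|$. ∎

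The next lemma is the cancellation that makes the threshold sharp. Lemma 1 alone would bound its left side only by $Ca^2\|u\|\|q\|$.

**Lemma 3.** *For a real function $u\in\mathcal H^1$ and a real vector field $q\in\mathcal H^1$,*
$$|\langle\nabla A(b\cdot q),bu\rangle|\le Ca^2\big(\|\nabla u\|\|q\|+\|u\|\|\nabla q\|+a\|u\|\|q\|\big).$$

*Proof.* **Step 1: remove the weight.** Replace $u,q$ by $e^{-U}u,e^{-U}q$ and apply Lemma 1. The resulting errors are at most $Ca^3\|u\|\|q\|$. It therefore suffices to prove
$$\Big|\int ub\cdot\nabla A(b\cdot q)\Big|\le Ca^2\mathcal N,\qquad\mathcal N=\|\nabla u\|_2\|q\|_2+\|u\|_2\|\nabla q\|_2 .$$

**Step 2: use that $b$ is a gradient.** In distributions, $\partial_ib_j=\partial_jb_i$. For smooth $q$, and then for $q\in\mathcal H^1$ by approximation, this gives
$$\partial_i(b\cdot q)=\operatorname{div}(b_iq)+b\cdot\partial_iq-b_i\operatorname{div}q.$$
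By Plancherel, $\|\operatorname{div}q\|_2\le\|\nabla q\|_2$. The last two terms thus contribute at most $Ca^2\mathcal N$. It remains to bound $\mathcal I(A)$, where
$$\mathcal I(m)=\sum_i\int ub_i\;m(H)\operatorname{div}(b_iq).$$

**Step 3: reduce to Gaussian kernels.** For $x>0$ we have $A(x)=\int_0^\infty e^{-sx}ds-\sum_{n\ge1}e^{-nx}$. The trapezoidal rule with remainder gives
$$A(x)=\int_0^1e^{-sx}ds-\frac{e^{-x}}2-\frac12\int_1^\infty\{s\}(1-\{s\})\,x^2e^{-sx}ds,$$
where $\{s\}$ is the fractional part. Each of the three terms is $O(1/(1+x))$ and the integrands are nonnegative, so Fubini applies on the Fourier side. It is enough to show
$$|\mathcal I(x^ke^{-sx})|\le Cs^{-k}a^2\mathcal N\qquad(k\in\{0,2\},\ s>0).\tag{6}$$
By dilation we may take $s=2$. Then $\mathcal I(x^ke^{-2x})=2^{-k}\int X_1\cdot X_2$, where
$$X_1=\nabla^kP(ub),\qquad X_2=\sum_j\partial_j\nabla^kP(q_jb).$$
Plancherel gives $\|X_2\|_2\le Ca\|q\|_2$.

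**Step 4: freeze $u$ and $q$.** Let $\mathrm{He}_0=1$, $\mathrm{He}_1=\xi$ and $\mathrm{He}_2=\xi\otimes\xi-I$, with $\xi\sim N(0,I)$. Then $\nabla^kPh(y)=\mathbb E[\mathrm{He}_k\,h(y+\xi)]$. For any random tensor $X$, Bessel's inequality gives
$$|\mathbb E[\mathrm{He}_k\otimes X]|^2\le k!\,\mathbb E|X|^2\qquad(k\le2).\tag{7}$$
Set $Z=\nabla^kPb$, so that $|Z|\le Ca$ by (7). Write $u_\xi=u(y+\xi)-u(y)$, and define $q_\xi$ in the same way. Then
$$X_1=uZ+R_1,\qquad X_2=(q\cdot\nabla)Z+R_2,$$
with
$$R_1=\mathbb E[u_\xi\,\mathrm{He}_k\otimes b(y+\xi)],\qquad R_2=\mathbb E\Big[\Big((\xi\cdot q_\xi)\mathrm{He}_k-\sum_j(q_\xi)_j\partial_j\mathrm{He}_k\Big)\otimes b(y+\xi)\Big].$$
The inner sum vanishes for $k=0$ and equals $q_\xi\otimes\xi+\xi\otimes q_\xi$ for $k=2$. Thus (7) gives
$$|R_1|^2\le Ca^2\,\mathbb Eu_\xi^2,\qquad|R_2|^2\le Ca^2\,\mathbb E\big[|\xi\cdot q_\xi|^2+|q_\xi|^2\big].$$
Integrate in $y$. Use Plancherel, the bound $|e^{i\zeta\cdot\xi}-1|\le|\zeta\cdot\xi|$, and the Gaussian moment bound $\mathbb E[|\zeta\cdot\xi|^2|x\cdot\xi|^2]\le3|\zeta|^2|x|^2$. We obtain
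$$\|R_1\|_2\le Ca\|\nabla u\|_2,\qquad\|R_2\|_2\le Ca\|\nabla q\|_2.$$
Finally, $Z\cdot(q\cdot\nabla)Z=\frac12q\cdot\nabla|Z|^2$, so
$$\int X_1\cdot X_2=\int R_1\cdot X_2+\int uZ\cdot R_2-\frac12\int\operatorname{div}(uq)\,|Z|^2.$$
Each term has absolute value at most $Ca^2\mathcal N$. This proves (6). ∎

### A.3 Sums along the trajectory

Let $C_1$ be a large universal constant and let $0<\theta\le1$. Consider $V=\phi+\ell\cdot b$, where $\phi$ is measurable, $0\le\phi\le\beta$, and $\ell\in\mathbb R^d$ satisfies $|\ell|\le a$. We call $V$ **$\theta$-admissible** if
$$\theta\ge C_1\big(|\ell|^2+a^2\beta^4+\beta\|\phi\|_\infty\big)\tag{8}$$
and
$$\langle\phi u,u\rangle\le\tfrac18\big(\|\nabla u\|^2+\theta\|u\|^2\big)\quad\text{for all }u\in\mathcal H^1.\tag{9}$$

**Proposition 1.** *If $V$ is $\theta$-admissible, then $\|(e^VQ)^n\|\le C\theta^{-1}e^{n\theta}$ for all $n\ge0$.*

*Proof.* We first prove that
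$$\|(e^{\vartheta}-e^VQ)\psi\|\ge c\vartheta\|\psi\|\qquad\text{for all }\vartheta\ge\theta.\tag{10}$$
By Lemma 2, $\|e^VQ\|\le e^{C\beta}$. So only $\vartheta\le2C\beta$ needs an argument, and we may take $\psi$ real with $\|\psi\|=1$.

Let $\kappa$ be a small universal constant. Put $\lambda=|\ell|$, $\bar\phi=\|\phi\|_\infty$ and $E=\vartheta+\bar\phi+a\lambda$. If $c_0$ is small enough and $C_1$ is large enough, then (8) gives
$$\beta\le\kappa,\qquad\max\{\lambda,\ a\beta^2,\ E\}\le\kappa\sqrt\vartheta,\qquad\max\{\beta\bar\phi,\ \beta^2E\}\le\kappa\vartheta.\tag{11}$$

Suppose for contradiction that $\|(e^{\vartheta-V}-Q)\psi\|\le\kappa\vartheta$. Define $u,N,D$ as in Lemma 2. Expanding the exponential and using that lemma,
$$\|\psi-u-b\cdot\nabla u-(V-\vartheta)\psi\|\le\kappa\vartheta+CE^2+C\beta^2(N+aD).$$
It follows that $N\le C(aD+E)\le C\beta$, and hence $\frac12\le\|u\|\le2$.

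Call a quantity *negligible* if its absolute value is at most $C\kappa(\vartheta+D^2)$. Replacing $(V-\vartheta)\psi$ by $(V-\vartheta)u$ costs at most $EN$. By (11), we get
$$\psi-u=b\cdot q+(\phi-\vartheta)u+r,\qquad q=\nabla u+\ell u,$$
with $\|r\|$ negligible.

Put $h=b\cdot q+(\phi-\vartheta)u$ and apply $B$. By (5), $Hu=h-HAh+Br$. Pairing with $u$ and using (4) twice,
$$\tfrac12D^2+\vartheta\|u\|^2-\langle\phi u,u\rangle=\langle(\ell\cdot b)u,u\rangle+\langle Br,u\rangle-\tfrac12\langle\nabla Ah,\nabla u\rangle-\langle\nabla Ah,bu\rangle.\tag{12}$$

By (11), every term on the right is negligible:

- The first equals $-\langle\ell\cdot\nabla u,u\rangle$, so it is bounded by $2\lambda D$.
- The second is bounded by $C\|r\|$.
- The third is bounded by $C(aD+E)D$.
- In the fourth, the part coming from $(\phi-\vartheta)u$ is bounded by $Ca(\bar\phi+\vartheta)$.
- For the part coming from $b\cdot q$, we have $\|q\|\le D+2\lambda$ and $\|\nabla q\|\le C(aD+E)$. Lemma 3 bounds it by $Ca^2[(D+a)(D+\lambda)+E]$, and $a\le\beta$.

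By (9), the left side of (12) is at least $\frac38D^2+\frac7{32}\vartheta$. This is a contradiction for small $\kappa$. Since $|V|\le2\beta$, (10) follows.

The operator $e^VQ$ preserves positivity. The spectral radius of a positive operator on a Banach lattice belongs to its spectrum (Schaefer, 1974, Chapter V). As a boundary point of the spectrum, it is an approximate eigenvalue. By (10), it must be smaller than $e^\theta$.

Consequently $\sum_{n\ge0}e^{-(n+1)\theta}(e^VQ)^n$ converges to the resolvent, whose norm is at most $C/\theta$ by (10). By positivity, each term of the series obeys the same norm bound. ∎

**Proposition 2.** *Let $U\ge0$ be $a$-Lipschitz, possibly unbounded. Let $\mathcal F$ be a finite family of sequences $(V_1,\dots,V_T)$ of $\theta$-admissible functions. Suppose each sequence consists of at most $m$ constant stretches. Then*
$$\mathbb E\max_{\mathcal F}\sum_{t=1}^TV_t(Y_t)\le\theta T+U(Y_0)+Cd\log(2T)+m\log\frac C\theta+\log|\mathcal F|.$$

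*Proof.* First let $U$ be bounded. The density $\varrho$ of $Y_1$ is a mixture of standard Gaussians centered within $\beta$ of $Y_0$. Minkowski's inequality and $2a|x|\le|x|^2/2+2a^2$ give $\|e^U\varrho\|_2\le e^{U(Y_0)+1}$.

Let $\chi(y)=\exp(-|y-Y_0|^2/(T+1)^2)$. Since $\omega\le1$, we have $\log\|\chi\|\le Cd\log(2T)$. Also $\mathbb E\log\chi(Y_{T+1})\ge-Cd$. For each sequence, the Markov property and Proposition 1 give
$$\mathbb E\Big[\chi(Y_{T+1})e^{\sum_tV_t(Y_t)}\Big]=\int\varrho\,(e^{V_1}Q)\cdots(e^{V_T}Q)\chi\ \le\ e^{U(Y_0)+1}(C/\theta)^me^{\theta T}\|\chi\|.$$
Sum over $\mathcal F$, take logarithms, and apply Jensen's inequality.

For unbounded $U$, replace $U$ by $\min\{U,n\}$, and multiply $\hat b$ and all the $V_t$ by $\mathbf 1_{\{U<n\}}$. This can only decrease the left side of (9) and increase its right side, so admissibility is preserved. As $n\to\infty$, the modified trajectory and sums agree with the original ones with probability tending to one. The sums are uniformly bounded, so the inequality passes to the limit. ∎

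We verify (9) for indicator functions by the following localization.

**Lemma 4.** *Let $S$ be a Borel set, and let $\rho,t>0$ satisfy $\rho^2\ge2dt$. Suppose that each $x\in S$ has a unit vector $\mathbf n$ and a locally Lipschitz $\tilde U$ with $|\tilde U-U|\le1$, such that one of the following holds on $B(x,3\rho)$, with the same alternative for all $x$:*

*(I) $\partial_{\mathbf n}\tilde U\le-2\rho/t$ almost everywhere;*

*(II) $\tilde U$ is $C^2$ and $\partial^2_{\mathbf n}\tilde U\le-1/t$.*

*Put $\mu=\rho^2/t^2$ in case (I) and $\mu=1/t$ in case (II). Then, for all $u\in\mathcal H^1$,*
$$\mu\langle\mathbf 1_Su,u\rangle\le C\big(\|\nabla u\|^2+\rho^{-2}\|u\|^2\big).$$

*Proof.* Fix $z$ such that $B(z,\rho)$ contains some $x\in S$, and take the corresponding $\mathbf n$ and $\tilde U$. Put $\Lambda(y)=-2\tilde U(y)-|y-z|^2/(2t)$. We claim that every $v\in\mathcal H^1$ supported in $B(z,2\rho)$ satisfies
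$$\mu\int v^2e^\Lambda\le\int|\nabla v|^2e^\Lambda.\tag{13}$$

In case (I), $\partial_{\mathbf n}\Lambda\ge2\rho/t$ on this ball. Then (13) follows from Cauchy–Schwarz and
$$\int(\partial_{\mathbf n}\Lambda)v^2e^\Lambda=-2\int v(\partial_{\mathbf n}v)e^\Lambda.$$
In case (II), $\partial_{\mathbf n}^2\Lambda\ge1/t$. Then (13) follows from
$$0\le\int(\partial_{\mathbf n}v+v\,\partial_{\mathbf n}\Lambda)^2e^\Lambda=\int\big((\partial_{\mathbf n}v)^2-v^2\partial_{\mathbf n}^2\Lambda\big)e^\Lambda .$$

Apply (13) to $u$ times a $\rho^{-1}$-Lipschitz cutoff that equals one on $B(z,\rho)$ and vanishes outside $B(z,2\rho)$. Let $\gamma_t$ be the $N(0,tI)$ density. Since $|\tilde U-U|\le1$,
$$\mu\int_{S\cap B(z,\rho)}u^2\gamma_t(y-z)\,\omega\,dy\le2e^4\int\big(|\nabla u|^2+\rho^{-2}u^2\big)\gamma_t(y-z)\,\omega\,dy.$$
This inequality is trivial for all other $z$. Integrate it over $z$, and note that $\gamma_t$ gives mass at least $1/2$ to $B(0,\rho)$ by Markov's inequality. ∎

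### A.4 Proof of Theorem 1

Put $\nu=\epsilon/\sigma$ and $R=\delta/(\eta\sigma)=\nu K$. The hypotheses give
$$\nu\le a,\qquad\beta^2\le1/C_0,\qquad a\beta^2\le\nu/C_0,\qquad U(Y_0)\le\Delta/\tau\le\nu^2T/C_0.$$
Fix a small universal $s$, and set $\lambda=s\nu$ and $\theta=3C_1\lambda^2$. If $C_0$ is large in terms of $s$, then (2) implies
$$U(Y_0)+d\log(2T)+J\big(d+\log K+\log(1/\lambda)\big)\le\lambda^2T.\tag{14}$$
Let $\mathcal E$ be a $\frac12$-net of the unit sphere with at most $5^d$ points, so that $|x|\le2\max_{\mathbf n\in\mathcal E}\mathbf n\cdot x$.

**Part (a).** In each window, choose $\mathbf n\in\mathcal E$ and $1\le k\le K$. Use $V_t=\lambda\mathbf n\cdot b$ for the first $k$ steps of that window, and $V_t=0$ for the rest. These functions are $\theta$-admissible. The resulting family has $m\le2J$ and $|\mathcal F|\le(5^dK)^J$.

Let $S_j$ be the largest norm of a sum of $b(Y_t)$ over an initial segment of $W_j$. For uniform $j$, Proposition 2 and (14) give
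$$\mathbb ES_j\le C\lambda K.$$

The martingale differences $Y_{t+1}-Y_t-b(Y_t)$ have second moment at most $d+1$. Let $S_j'$ be the corresponding maximum for them. Doob's inequality gives
$$\mathbb ES_j'\le2\sqrt{K(d+1)}\le\lambda K.$$

Since $\lambda K=sR$, for small $s$ we have $S_j+S_j'\le R/2$ with probability at least $0.99$. On this event, all iterates of the window lie within $R/2$ of its first iterate. In the original variables,
$$\max_{t\in W_j}|w_t-\overline w|\le\delta,\qquad\Big|\frac1K\sum_{t\in W_j}\nabla f(w_t)\Big|\le\epsilon.\tag{15}$$
This proves (a).

**Part (b).** Let $S$ be the open set of rescaled points that are not $\tau$-robustly $(\delta,\epsilon)$-stationary. Each $x\in S$ has a function $\tilde U$ within $1$ of $U$ and a direction $\mathbf n$ with $\partial_{\mathbf n}\tilde U\le-\nu$ almost everywhere on $B(x,R)$.

Lemma 4(I) applies with $\rho=R/3$ and $t=2K/3$, because $\nu^2K\ge C_0d$. It gives $\mu=\nu^2/4$. Hence, for a universal $c$, the function $\phi=c\nu^2\mathbf 1_S$ satisfies
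$$\langle\phi u,u\rangle\le\tfrac18\big(\|\nabla u\|^2+R^{-2}\|u\|^2\big).$$
For large $C_0$ we have $R^{-2}\le\theta$ and $\beta\|\phi\|_\infty\le\lambda^2$, so $\phi$ is $\theta$-admissible. Proposition 2 and (14) give
$$\frac1T\sum_{t=1}^T\mathbb P(Y_t\in S)\le Cs^2\le0.01.$$

So, with probability at least $0.99$, the chosen window contains a robustly stationary iterate $w_t$. On the event (15), $B(w_t,\delta)\subset B(\overline w,2\delta)$. This proves (b). ∎

### A.5 Proof of Theorem 2

Keep the notation above, and let $\tilde U(y)=F(\eta\sigma y)/\tau$. Then $|\tilde U-U|\le1$ and $\|\nabla^2\tilde U\|_{\rm op}\le\eta L$. Condition (3) implies
$$\beta\le1/C_2,\qquad\beta a^2\le\nu^2/C_2,\qquad Ka^2\beta^4\le2C_0/C_2^4.\tag{16}$$

**Gradient.** For a unit vector $\mathbf n$, put $h_{\mathbf n}=\partial_{\mathbf n}\tilde U$. Comparing the increments of $\tilde U$ and $U$ along a segment of length $r$ gives
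$$r|h_{\mathbf n}|-\eta Lr^2/2\le ar+2.$$
Optimizing over $r$ yields $|h_{\mathbf n}|\le a+2\sqrt{\eta L}$. If $\sqrt{\eta L}\ge a$, then $|\nabla F|\le3\sqrt{L\tau}$ everywhere and the gradient bound holds. We may therefore assume $\sqrt{\eta L}<a$, so that $|h_{\mathbf n}|\le3a$.

Integration by parts gives
$$\int h_{\mathbf n}^2u^2e^{-2\tilde U}=\int\Big(\tfrac12u^2\,\partial_{\mathbf n}h_{\mathbf n}+h_{\mathbf n}u\,\partial_{\mathbf n}u\Big)e^{-2\tilde U}.$$
By Young's inequality, the left side is at most $\int(\eta Lu^2+|\nabla u|^2)e^{-2\tilde U}$. Together with (16), this shows that $\phi_{\mathbf n}=e^{-4}h_{\mathbf n}^2/8$ is $(\nu^2+\eta L)$-admissible.

Apply Proposition 2 to the family that uses one $\phi_{\mathbf n}$, $\mathbf n\in\mathcal E$, in each window. By (14),
$$\mathbb E\Big|\frac1K\sum_{t\in W_j}\nabla\tilde U(Y_t)\Big|^2\le4\,\mathbb E\max_{\mathbf n\in\mathcal E}\frac1K\sum_{t\in W_j}h_{\mathbf n}(Y_t)^2\le C(\nu^2+\eta L).$$
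So the average of $\nabla F(w_t)$ over the window has norm at most $C(\epsilon+\sqrt{L\tau})$, with probability at least $0.99$.

Expand $\nabla F(w_t)$ around $\overline w$. The linear terms sum to zero, so on the event (15),
$$\Big|\nabla F(\overline w)-\frac1K\sum_{t\in W_j}\nabla F(w_t)\Big|\le\tfrac12M\delta^2.$$

**Hessian.** Let $S$ be the set of rescaled points at which $\lambda_{\min}(\nabla^2F)\le-\epsilon/\delta-M\delta$. Let $\mathbf n$ be a corresponding eigenvector at $x\in S$. Then
$$\partial_{\mathbf n}^2\tilde U\le-\eta\epsilon/\delta=-1/K\quad\text{on }B(x,R).$$
Lemma 4(II) applies with $\rho=R/3$ and $t=K$. Since $R^{-2}\le1/(C_0K)$, it shows that $\phi=(c/K)\mathbf 1_S$ satisfies (9) with $\theta=1/(C_0K)$, where $c$ does not depend on $C_0$. By (16), condition (8) holds when $C_2$ is large in terms of $C_0$.

Proposition 2 now gives
$$\frac1T\sum_{t=1}^T\mathbb P(Y_t\in S)\le\frac C{C_0}+\frac{C\big(\Delta/\tau+d\log(2JK)+\log(C_0K)\big)}J.$$
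By (3) and $K\ge C_0d$, the right side is at most $0.01$ for large $C_0$ and $C_2$. Thus, with probability at least $0.99$, the window contains an iterate outside $S$. On the event (15), the Hessian at $\overline w$ differs from the Hessian at that iterate by at most $M\delta$. A union bound over the three events finishes the proof. ∎

## B The Ratchet Example: Proof of Theorem 3

We use the rescaling of Appendix A.1, now for arbitrary $0<a\le\beta$. Put $\bar a=\max\{1,a\}$.

### B.1 One-dimensional construction

**Lemma 5.** *There are a number $p\asymp a\min\{1,\beta^2\}$ with $p\le a/2$, a random periodic function $\hat h$ on $\mathbb R$, and a function $\chi$ such that:*

1. *$|\mathbb E\hat h|\le a/2$ and $|\hat h|\le\beta/2$;*
2. *the period, $|\hat h|$ and $|\chi|$ are at most $C\bar a$;*
3. *$\mathbb E\hat h$ has mean $-p$ over one period;*
4. *for every $x$, the step $x'=x+\hat h(x)+\xi$ satisfies $\mathbb E[x'+\chi(x')]\ge x+\chi(x)+p$.*

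*If $\beta=a$, then $\hat h$ can be taken deterministic.*

*Proof.* **Case $a<40$.** Let $\alpha=c\min\{a,1\}$ and $\gamma=c\min\{\beta,1\}$ for a small $c$. If $\beta=a$, take $\gamma=0$ instead. With a uniform random sign $\zeta$, define
$$h(x)=-\cos x-\cos2x,\qquad p=0.03\,\alpha(\alpha^2+\gamma^2),\qquad\hat h(x)=\alpha h(x)-p+\gamma\zeta\cos x.$$
Properties 1–3 are immediate, apart from the bound on $\chi$.

Modulo $2\pi$, the transition density is bounded above and below by positive universal constants. By Doeblin's theorem, the chain has a bounded invariant density $\varrho$ and converges to it at a universal geometric rate.

Let $[\cdot]$ denote the average over the circle, normalize $[\varrho]=1$, and put $v=[\varrho\,\mathbb E\hat h]$. If $Q$ is the transition operator on the circle, then $\chi=\sum_{n\ge0}Q^n(\mathbb E\hat h-v)$ is bounded by $C$. The expected increment of $x+\chi(x)$ is exactly $v$. It remains to show that $v\ge p$.

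Put $r=\alpha+\gamma$. Taylor expansion of the periodized Gaussian kernel in the invariance equation gives, uniformly,
$$(1-P)\varrho=-\partial P(\varrho\,\mathbb E\hat h)+\tfrac12\partial^2P(\varrho\,\mathbb E\hat h^2)+O(r^3).$$
On mean-zero functions, $1-P$ has a bounded inverse. The operator $\mathcal K=P(1-P)^{-1}$ multiplies the $n$th Fourier mode by $k_n=1/(e^{n^2/2}-1)$. Substituting the equation into itself, and using $p=O(r^3)$, gives in $L^2$
$$\varrho=1-\alpha\mathcal Kh'+\alpha^2\mathcal K(h\,\mathcal Kh')'+\tfrac12\mathcal K(\alpha^2h^2+\gamma^2\cos^2x)''+O(r^3).$$

We have $[h]=[h\,\mathcal Kh']=0$. Direct calculation gives
$$-[h(\mathcal Kh')^2]=k_1k_2-\frac{k_1^2}4,\qquad\tfrac12[h^2\mathcal Kh'']=\frac{k_1}4+\frac{k_2}2,\qquad\tfrac12[\cos^2x\;\mathcal Kh'']=\frac{k_2}2.$$
Therefore
$$v+p=\alpha[h\varrho]=\alpha^3\Big(k_1k_2-\frac{k_1^2}4+\frac{k_1}4+\frac{k_2}2\Big)+\alpha\gamma^2\frac{k_2}2+O(\alpha r^3).$$
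Here $k_1=1.5414\ldots$ and $k_2=0.1565\ldots$, so the two coefficients exceed $0.11$ and $0.078$. For small $c$ we conclude that $v+p\ge2p$.

**Case $a\ge40$.** Take the period $l=a/5\ge8$, and define
$$\hat h(x)=\begin{cases}l-x,&|x|\le l/4,\\-2l-x,&x\in[-l/2,l/2),\ |x|>l/4.\end{cases}$$
Then $|\hat h|\le a/2$, and its mean is $-p$ with $p=l/2$.

Since $x+\hat h(x)\in l\mathbb Z$, the choice $\chi=\hat h$ gives the increment $\xi+\hat h(\xi)$. By symmetry of $\xi$, its mean is at least $l-3l\,\mathbb P(|\xi|>2)\ge p$. ∎

### B.2 Uphill transport

Let $U_1(x)=-\int_0^x\mathbb E\hat h$, so that $|U_1(x)-px|\le C\bar a^2$. Start from $Y_0=0$ and define
$$U(y)=\max\Big\{0,\ \frac\Delta\tau+U_1(y^{(1)})+\frac p2y^{(2)}\Big\}.$$
Set $\hat b(y)=(\hat h(y^{(1)}),-p/2,0,\dots,0)$ where $U>0$, and $\hat b=0$ elsewhere. In the original variables, this instance satisfies (A1) and (A2).

Consider first the chain that uses the nonzero formula for $\hat b$ everywhere, and put
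$$Z_t=p\Big(Y_t^{(1)}+\chi(Y_t^{(1)})+\tfrac12Y_t^{(2)}\Big).$$
Its increments have conditional mean at least $p^2-p^2/4=3p^2/4$. After centering, they are conditionally sub-Gaussian with variance proxy $Cp^2\bar a^2$. Hence $Z_t\to\infty$ almost surely, and $\exp(-cZ_t/\bar a^2)$ is a supermartingale.

By the maximal inequality, with probability at least $0.99$ the whole trajectory stays in the half-space
$$\mathcal S=\big\{y:\ p\,(y^{(1)}+\tfrac12y^{(2)})\ge-C\bar a^2\big\}.$$

Let $R=\delta/(\eta\sigma)$. On the $2R$-neighborhood of $\mathcal S$, the second argument of the maximum defining $U$ is at least
$$\Delta/\tau-C\bar a^2-3pR.$$
This is positive by the hypothesis on $\Delta$, because $\tau\bar a^2\le\eta(\sigma^2+G^2)$ and $\tau pR=\delta\sigma p\asymp\delta\epsilon_*$. On the event above, the auxiliary chain therefore coincides with SGD, and $U(Y_t)\to\infty$.

Finally, $\partial_2U=p/2$ throughout this neighborhood. So no point of the convex set $\mathcal S$ is $(R,p/4)$-stationary for $U$. Since $\sigma p\asymp\epsilon_*$, undoing the rescaling proves Theorem 3. ∎

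## C Related Literature and Discussion

**Smoothing and averaging.** The cancellation of linear Taylor terms under averaging, used in Appendix A.5, also drives the analyses of Nitanda et al. (2023) and Cutkosky et al. (2023). Fang et al. (2019) average SGD while it remains in a ball. They obtain second-order stationarity when the objective being optimized has a Lipschitz gradient and Hessian. In Theorem 2, that objective is only Lipschitz.

**Nonsmooth optimization.** Finite-time Goldstein guarantees began with Zhang et al. (2020). See Cutkosky et al. (2023) and Kornowski (2026) for tight complexity bounds, and Ahn and Cutkosky (2024) for exponential averaging combined with momentum. For unmodified SGD, Davis et al. (2020) and Bianchi et al. (2022) prove asymptotic results under additional structure such as a chain rule along paths. Daniilidis and Drusvyatskiy (2020) show that noiseless subgradient dynamics can fail on general Lipschitz functions.

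**Langevin methods.** Zhang et al. (2017) introduced the use of a perturbation-stable quantity, the restricted Cheeger constant, to show that SGLD ignores shallow minima. Lemma 4 follows this idea and the perturbation principle of Holley and Stroock (1987). Balasubramanian et al. (2022) prove stationarity guarantees for sampling without a mixing assumption, under gradient regularity. Euler schemes with irregular drift are studied by Bencheikh and Jourdain (2022) on finite horizons, and by Johnston et al. (2025) under semiconvexity and convexity at infinity.

**Noise-induced transport.** Transport by state-dependent noise goes back to Büttiker (1987), and it accounts for the term $\alpha\gamma^2$ in Lemma 5. The term $\alpha^3$ comes from time discretization alone. Chaudhari and Soatto (2018) discuss circulation of SGD under anisotropic noise, and Kong and Tao (2020) study ripples at the scale of the step size.

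**Technical difference.** Bounding exponential moments by a Dirichlet form is classical (see Wu, 2000), and Lemma 1 uses the conjugation argument of Combes and Thomas (1973). The classical moment bound works with an invariant measure of the process. Here $e^{-2f/\tau}$ is not invariant, and SGD may have no invariant probability at all. Proposition 1 shows that using this weight anyway costs a growth rate of only $O(\epsilon_*^2/\sigma^2)$ per step, with no dependence on the dimension, the curvature or a mixing time.
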